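# A Short Proof of Duality in Undiscounted Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives an elementary proof of the duality theorem of Rosaia [2021], by which the payoffs and the optimal state-action frequencies of an undiscounted Markov decision process (MDP) are conjugate variables. It shows that any payoffs can be replaced, without changing the ranking of policies, by payoffs whose expected maximum is zero at every state. Under these, myopic choice is optimal, and duality follows from the definition of the static conjugate. The proof needs no optimal transport, no Lagrange multipliers and no duality theorem. It also establishes the existence and full support of optimal behavior, which the original argument takes as given, and it determines how far the theorem's regularity claims extend to frequencies without full support.

## Introduction

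An agent who maximizes long-run average utility, and who receives a random shock to each action in each period, behaves as if choosing a state-action frequency once and for all, trading off average payoff against a generalized entropy. Conversely, the payoffs that explain an observed frequency solve a concave program. This is Theorem 2 of Rosaia [2021], on which the identification and estimation results of that paper rest.

The original proof combines several results. It uses the optimal transport formula of Galichon and Salanié [2020] to pass from policies to frequencies, and Fenchel duality to reverse the resulting program. For regularity it uses the static duality of Chiong et al. [2016], the uniqueness of static inversion, and the conjugacy between differentiability and strict convexity. It also takes as given that an optimal policy exists and plays every action at every state. The last point needs an argument, since the average criterion ignores behavior at states that a policy eventually abandons.¹

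This paper replaces these ingredients with one normalization. Call payoffs *normalized* if the expected maximum of payoff plus shock is zero at every state. No state is then better than another, so the agent can disregard the future. Moreover, the generalized entropy is, by its definition, the support function of the set of normalized payoffs. What remains is to show that all payoffs can be normalized. This takes one paragraph: maximize a positive linear function, then perturb the maximizer at a single state.²

The proof is self-contained, including its static part. Beyond elementary analysis, it uses only two textbook facts about finite Markov chains, which are recalled in Section 1.2.

One clarification of the statement is needed. Rosaia [2021] asserts that the generalized entropy is differentiable and strictly convex, without naming a domain. Both properties are proved here on the stationary frequencies of full support, which are exactly those the model can generate. Neither holds on all stationary frequencies in general, and Proposition 1 says precisely when they do.

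Section 1 sets up the model, and Section 2 states the results and the two steps of the argument. All proofs are in the Appendix.

¹ For the logit entropy, related convex programs are derived by Neu et al. [2017], using Lagrangian duality in unichain models, and by Ying and Zhu [2020], using the minimax theorem when every policy is ergodic. Neither covers the general shocks and transitions considered here.

² The ingredients have precedents. Normalizing the static value to zero appears in Chiong et al. [2016], and Rosaia [2021, Lemmas 2 and 5] uses it to describe the gradient of the entropy. The perturbation is the reward shaping of Ng et al. [1999], which Mustafin et al. [2024, 2025] use to put MDPs without shocks in a normal form. That normalization is possible amounts to solvability of the average-reward Bellman equation, a known fact: see Bather [1973] and Gaubert and Gunawardena [2004, Theorem 2]. My proof of it adapts the extremal argument of Wielandt [1950] for the Perron–Frobenius theorem, and Ying and Zhu [2020, Section 3] use a similar one-state perturbation under discounting. None of these results is assumed. The contribution is the short route from normalization to the whole theorem.

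## 1 Undiscounted Markov Decision Processes

### 1.1 Environment

The sets $X$ of states and $A$ of actions are finite. Taking action $a$ at state $x$ pays $\boldsymbol u(a,x)+\epsilon(a)$ and leads to state $x'$ with probability $T(x'|a,x)$. The assumptions are those of Rosaia [2021]. Integrability is implicit there, since values are finite.

**Assumption 1.** *(Conditional Independence) Each period's shock $\epsilon\in\mathbb R^A$ is drawn from a distribution $F$, independently of the current state and of the past.*

**Assumption 2.** *$F$ has a density, full support and finite first moments.*

**Assumption 3.** *(Accessibility) If $\varnothing\ne Y\subsetneq X$, then $T(z|b,y)>0$ for some $y\in Y$, $z\notin Y$ and $b\in A$.*

#### 1.1.1 Notation and terminology

Dynamic objects are in bold, and $\boldsymbol u(x)\in\mathbb R^A$ is the block of $\boldsymbol u\in\mathbb R^{A\times X}$ at state $x$. A scalar added to a vector is added to each coordinate, and $\gg0$ means that all coordinates are positive. For $\boldsymbol\mu\ge0$, let $\boldsymbol\mu_X(x)=\sum_a\boldsymbol\mu(a,x)$. Say that $\boldsymbol\mu$ *visits* $x$ if $\boldsymbol\mu_X(x)>0$, and in that case let $\boldsymbol\sigma^{\boldsymbol\mu}(x)=\boldsymbol\mu(\cdot,x)/\boldsymbol\mu_X(x)$, a point of the simplex $\Delta A$.

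The set $M$ of *stationary frequencies* consists of the probability vectors $\boldsymbol\mu$ on $A\times X$ such that

$$\boldsymbol\mu_X(z)=\sum_{a,x}\boldsymbol\mu(a,x)T(z|a,x)\quad\text{for every } z\in X.\tag{1}$$

Those with $\boldsymbol\mu\gg0$ form the set $M_+$.

### 1.2 Optimality

I use two facts about finite Markov chains [Puterman, 1994, Appendix A]. From any initial state, the time averages of the state distributions converge to a stationary distribution. An irreducible chain has exactly one stationary distribution, and it is positive.

A *policy* is a measurable map $\boldsymbol\pi:X\times\mathbb R^A\to A$. By the first fact, a policy and an initial state $x_0$ generate a long-run state-action frequency $\boldsymbol\nu\in M$. At visited states, $\boldsymbol\sigma^{\boldsymbol\nu}(x)$ is the distribution of $\boldsymbol\pi(x,\epsilon)$. The long-run expected average payoff is

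$$\boldsymbol w(\boldsymbol u|\boldsymbol\pi,x_0)=\boldsymbol\nu\cdot\boldsymbol u+\sum_x\boldsymbol\nu_X(x)\,\mathrm E_F[\epsilon(\boldsymbol\pi(x,\epsilon))].\tag{2}$$

A policy is *optimal* if it maximizes (2) from every $x_0$. The payoffs $\boldsymbol u$ *rationalize* $\boldsymbol\mu$ if an optimal policy generates $\boldsymbol\mu$.

## 2 Duality

### 2.1 Static discrete choice

For $v\in\mathbb R^A$ and $\sigma\in\Delta A$, define

$$w(v)=\mathrm E_F\max_a[v(a)+\epsilon(a)],\qquad w^*(\sigma)=\sup_{v\in\mathbb R^A}[\sigma\cdot v-w(v)],$$

and let $p(v)\in\Delta A$ be the distribution of the action that maximizes $v+\epsilon$. Clearly $w$ is convex and $w(v+k)=w(v)+k$ for scalars $k$. Also $w(v)\ge v(a)+\mathrm E_F\epsilon(a)$ for each $a$, so $w^*$ is finite on $\Delta A$.

**Lemma 1.** *i) $\nabla w(v)=p(v)\gg0$. Hence $w$ is strictly increasing in each coordinate, and $v$ attains the supremum defining $w^*(\sigma)$ if and only if $\sigma=p(v)$.*

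*ii) If $v'-v$ is not constant, then $2w(\frac{v+v'}2)<w(v)+w(v')$.*

Both parts are classical. The first is the Williams–Daly–Zachary theorem [McFadden, 1978], and the second underlies the inversion of Hotz and Miller [1993].

### 2.2 Duality in undiscounted MDPs

The *generalized entropy* of $\boldsymbol\mu\ge0$ is the following sum over visited states:

$$\boldsymbol w^*(\boldsymbol\mu)=\sum_x\boldsymbol\mu_X(x)\,w^*(\boldsymbol\sigma^{\boldsymbol\mu}(x)).$$

**Theorem 1.** *Let Assumptions 1–3 hold.*

*(a) For every $\boldsymbol u$, an optimal policy exists. All optimal policies, from all initial states, yield the same payoff $\boldsymbol w(\boldsymbol u)$ and the same frequency $\boldsymbol\mu(\boldsymbol u)\in M_+$.*

*(b) For every $\boldsymbol u$ and every $\boldsymbol\mu\in M$,*

$$\boldsymbol w(\boldsymbol u)=\max_{\boldsymbol\nu\in M}[\boldsymbol\nu\cdot\boldsymbol u-\boldsymbol w^*(\boldsymbol\nu)],\tag{3}$$

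$$\boldsymbol w^*(\boldsymbol\mu)=\sup_{\boldsymbol u'\in\mathbb R^{A\times X}}[\boldsymbol\mu\cdot\boldsymbol u'-\boldsymbol w(\boldsymbol u')].\tag{4}$$

*For every $\boldsymbol u$ and every $\boldsymbol\mu\ge0$, the following are equivalent: i) $\boldsymbol u$ rationalizes $\boldsymbol\mu$; ii) $\boldsymbol\mu$ solves the problem in (3); iii) $\boldsymbol u$ solves the problem in (4).*

*(c) $\boldsymbol w$ is convex and continuously differentiable. $\boldsymbol w^*$ is convex on $\{\boldsymbol\mu\ge0\}$ and continuously differentiable on $\{\boldsymbol\mu\gg0\}$. It is strictly convex on $M_+$, and indeed on every segment in $M$ that meets $M_+$.*

The proof works with the set $N$ of normalized payoffs and the closed convex set $K$ lying below it:

$$N=\{\boldsymbol v: w(\boldsymbol v(x))=0\text{ for all }x\},\qquad K=\{\boldsymbol v: w(\boldsymbol v(x))\le0\text{ for all }x\}.$$

The first step is that payoffs can always be normalized.

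**Lemma 2.** *For every $\boldsymbol u$ there are $\boldsymbol v\in N$ and $k\in\mathbb R$ such that $\boldsymbol\nu\cdot\boldsymbol u=\boldsymbol\nu\cdot\boldsymbol v+k$ for all $\boldsymbol\nu\in M$.*

In words, replacing $\boldsymbol u$ with $\boldsymbol v$ shifts the average payoff of every policy by the same amount.

The second step concerns the *myopic* policy under $\boldsymbol v$, which maximizes $\boldsymbol v(a,x)+\epsilon(a)$ in each period, breaking ties in a fixed order. Its choice probabilities $p(\boldsymbol v(x))$ are positive, so by Accessibility they induce an irreducible chain. Hence exactly one $\boldsymbol\mu\in M$ satisfies

$$\boldsymbol\sigma^{\boldsymbol\mu}(x)=p(\boldsymbol v(x))\quad\text{at every state visited by }\boldsymbol\mu,\tag{5}$$

because, given (5), Condition (1) says that $\boldsymbol\mu_X$ is stationary for this chain. Denote this frequency by $\boldsymbol m(\boldsymbol v)$. It belongs to $M_+$.

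**Lemma 3.** *For every $\boldsymbol\mu\ge0$,*

$$\boldsymbol w^*(\boldsymbol\mu)=\sup_{\boldsymbol v\in N}\boldsymbol\mu\cdot\boldsymbol v=\sup_{\boldsymbol v\in K}\boldsymbol\mu\cdot\boldsymbol v.\tag{6}$$

*If $\boldsymbol\mu\in M$, then $\boldsymbol v\in N$ is a maximizer if and only if $\boldsymbol\mu=\boldsymbol m(\boldsymbol v)$. If $\boldsymbol\mu\gg0$, there is exactly one maximizer in $K$, and it lies in $N$.*

Normalized payoffs turn out to have value zero and optimal frequency $\boldsymbol m(\boldsymbol v)$. So Lemma 3 is already the duality for such payoffs, and Lemma 2 extends it to all others.

### 2.3 Frequencies without full support

The domains in Theorem 1(c) are forced by the model. Strict convexity cannot hold on the whole orthant, since $\boldsymbol w^*$ is linear along rays. The next result settles what happens on $M$. It plays no role in the proof of the theorem.

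**Proposition 1.** *i) The restriction of $\boldsymbol w^*$ to $M$ is not differentiable at any point of $M\setminus M_+$.*

*ii) $\boldsymbol w^*$ is strictly convex on all of $M$ if and only if every system of choice probabilities in $(\Delta A)^X$ induces a chain with only one stationary distribution.*

**Example.** Take the engine replacement model of Rust [1987], as specified in Rosaia [2021, Section 1.1.1], with at least two mileage levels. Replacing the engine at the lowest mileage leaves the state unchanged, and so does keeping it at the highest mileage. The point masses on these two state-action pairs belong to $M$. They visit different states, so $\boldsymbol w^*$ is affine on the segment joining them.

## A Preliminaries

**Attainment.** Every $\boldsymbol v\in K$ satisfies $\boldsymbol v(a,x)\le-\mathrm E_F\epsilon(a)$. So, if $\boldsymbol\mu\gg0$, the sets $\{\boldsymbol v\in K:\boldsymbol\mu\cdot\boldsymbol v\ge t\}$ are compact, and $\boldsymbol\mu\cdot\boldsymbol v$ attains its maximum on every nonempty closed subset of $K$.

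**Envelopes.** The following is a standard envelope lemma (compare Rockafellar [1970, Section 25]).

**Lemma 4.** *Let $Z\subseteq\mathbb R^n$ be closed, $c:Z\to\mathbb R$ lower semicontinuous, and $Q\subseteq\mathbb R^n$ open and convex. Suppose that, for each $q\in Q$, the function $q\cdot z-c(z)$ has a unique maximizer $z(q)\in Z$. Then its maximum $f(q)$ is convex and continuously differentiable on $Q$, with gradient $z(q)$.*

*Proof.* As a supremum of affine functions, $f$ is convex, hence locally Lipschitz on $Q$. By optimality,

$$z(q)\cdot(q'-q)\le f(q')-f(q)\le z(q')\cdot(q'-q).$$

The first inequality shows that $z(\cdot)$ is locally bounded. By lower semicontinuity, every limit point of $z(q')$ as $q'\to q$ is a maximizer at $q$. So $z(\cdot)$ is continuous, and the two inequalities give $\nabla f=z$. □

## B Proofs

### B.1 Proof of Lemma 1

i) The integrand defining $w$ is Lipschitz in $v$, uniformly in $\epsilon$. Outside the null event of a tie, its gradient is the indicator of the best action. Dominated convergence gives $\nabla w=p$. Each action is best on a nonempty open set of shocks, so $p\gg0$. Finally, $\sigma=p(v)$ is the first-order condition of the concave problem defining $w^*(\sigma)$.

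ii) Let $d=v'-v$ and $\bar v=(v+v')/2$. The function

$$\epsilon\mapsto\max(v+\epsilon)+\max(v'+\epsilon)-2\max(\bar v+\epsilon)$$

is continuous and nonnegative. At $\epsilon=-\bar v$ it equals $(\max d-\min d)/2>0$. By full support, its expectation is positive. □

### B.2 Proof of Lemma 2

Let $S$ be the set of $\boldsymbol v\in K$ such that $\boldsymbol\nu\cdot(\boldsymbol u-\boldsymbol v)$ is constant over $\boldsymbol\nu\in M$. It is closed, and it contains $\boldsymbol u-t$ for large scalars $t$. Fix $\boldsymbol\mu\in M_+$, say $\boldsymbol m(0)$. Among the maximizers of $\boldsymbol\mu\cdot\boldsymbol v$ on $S$, which exist by Appendix A, choose one for which

$$Y=\{x:w(\boldsymbol v(x))=0\}$$

has the fewest elements. It suffices to show that $Y=X$.

The set $Y$ is nonempty, since otherwise adding a small positive constant would improve on $\boldsymbol v$. If $Y\neq X$, Accessibility gives $y\in Y$, $z\notin Y$ and $b\in A$ with $T(z|b,y)>0$. Define

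$$\boldsymbol v'(a,x)=\boldsymbol v(a,x)+\delta\,[1\{x=z\}-T(z|a,x)],$$

with $\delta>0$ small enough that $w(\boldsymbol v'(z))<0$. By (1), $\boldsymbol\nu\cdot\boldsymbol v'=\boldsymbol\nu\cdot\boldsymbol v$ for all $\boldsymbol\nu\in M$. At states other than $z$ no payoff has risen, and the payoff at $(b,y)$ has fallen, so $w(\boldsymbol v'(y))<0$. Thus $\boldsymbol v'$ is another maximizer on $S$, and $w(\boldsymbol v'(x))=0$ only if $x\in Y\setminus\{y\}$. This contradicts the choice of $\boldsymbol v$. □

### B.3 Proof of Lemma 3

Adding a constant to $v$ does not change $\sigma\cdot v-w(v)$, so $w^*(\sigma)=\sup\{\sigma\cdot v:w(v)=0\}$. Taking $\sigma=\boldsymbol\sigma^{\boldsymbol\mu}(x)$ and summing with weights $\boldsymbol\mu_X(x)$ gives the first equality in (6). By Lemma 1(i), $\boldsymbol v\in N$ is a maximizer if and only if (5) holds. For $\boldsymbol\mu\in M$, this means $\boldsymbol\mu=\boldsymbol m(\boldsymbol v)$.

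Any $\boldsymbol v\in K$ can be raised to an element of $N$ by subtracting $w(\boldsymbol v(x))\le0$ from each block. This gives the second equality, and shows that for $\boldsymbol\mu\gg0$ all maximizers on $K$ lie in $N$. One exists by Appendix A. If $\boldsymbol v$ and $\boldsymbol v'$ are maximizers, so is their midpoint, and all three lie in $N$. By Lemma 1(ii), each $\boldsymbol v'(x)-\boldsymbol v(x)$ is constant, and the constant is $w(\boldsymbol v'(x))-w(\boldsymbol v(x))=0$. □

### B.4 Proof of Theorem 1

**Part (a).** Given $\boldsymbol u$, take $\boldsymbol v$ and $k$ as in Lemma 2. If $\boldsymbol\pi$ generates $\boldsymbol\nu$ from $x_0$, then (2) gives

$$\boldsymbol w(\boldsymbol u|\boldsymbol\pi,x_0)=k+\sum_x\boldsymbol\nu_X(x)\,\mathrm E_F\big[\boldsymbol v(\boldsymbol\pi(x,\epsilon),x)+\epsilon(\boldsymbol\pi(x,\epsilon))\big]\le k,$$

since each expectation is at most $w(\boldsymbol v(x))=0$. The myopic policy under $\boldsymbol v$ attains $k$ from every $x_0$, so it is optimal. Any policy attaining $k$ is almost surely myopic at each state visited by $\boldsymbol\nu$. Its frequency therefore satisfies (5) and equals $\boldsymbol m(\boldsymbol v)$. This proves (a), with

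$$\boldsymbol w(\boldsymbol u)=k,\qquad\boldsymbol\mu(\boldsymbol u)=\boldsymbol m(\boldsymbol v).$$

In particular, $\boldsymbol w=0$ on $N$.

**Part (b).** For $\boldsymbol\mu\in M$, Lemma 3 now yields

$$\boldsymbol w(\boldsymbol u)+\boldsymbol w^*(\boldsymbol\mu)-\boldsymbol\mu\cdot\boldsymbol u=\boldsymbol w^*(\boldsymbol\mu)-\boldsymbol\mu\cdot\boldsymbol v\ge0,\tag{7}$$

with equality if and only if $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol u)$. For fixed $\boldsymbol u$, the left side thus has minimum zero over $M$, which is (3). For fixed $\boldsymbol\mu\in M$, its infimum over $\boldsymbol u$ is zero, as one sees from (6) by letting $\boldsymbol u$ range over $N$. This is (4). So each of i), ii) and iii) says that the left side of (7) vanishes.

If $\boldsymbol\mu\ge0$ is not in $M$, then i) and ii) fail. Moreover, $\boldsymbol\mu$ violates one of the linear equations $\boldsymbol\nu\cdot\boldsymbol h=c$ that define $M$. By (2), $\boldsymbol w(t\boldsymbol h)=\boldsymbol w(0)+tc$ for all real $t$. The problem in (4) is then unbounded, and iii) fails too.

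**Part (c).** By (6), $\boldsymbol w^*$ is convex and lower semicontinuous. The maximizer in (3) is always unique, and the maximizer over $K$ in (6) is unique for $\boldsymbol\mu\gg0$. Applied to these two problems, Lemma 4 gives the convexity of $\boldsymbol w$ and both differentiability claims.

Finally, let $\boldsymbol\mu,\boldsymbol\nu$ be distinct points of a segment in $M$ that meets $M_+$, and let $0<\lambda<1$. Then $\boldsymbol\rho=\lambda\boldsymbol\mu+(1-\lambda)\boldsymbol\nu\gg0$. If $\boldsymbol v\in N$ is the maximizer in (6) for $\boldsymbol\rho$, then

$$\boldsymbol w^*(\boldsymbol\rho)=\lambda\,\boldsymbol\mu\cdot\boldsymbol v+(1-\lambda)\,\boldsymbol\nu\cdot\boldsymbol v<\lambda\boldsymbol w^*(\boldsymbol\mu)+(1-\lambda)\boldsymbol w^*(\boldsymbol\nu),$$

because by Lemma 3 equality would force $\boldsymbol\mu=\boldsymbol m(\boldsymbol v)=\boldsymbol\nu$. □

### B.5 Proof of Proposition 1

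i) Suppose that the restriction has a gradient $\boldsymbol u$ at $\boldsymbol\mu\in M$. By convexity, $\boldsymbol w^*(\boldsymbol\nu)\ge\boldsymbol w^*(\boldsymbol\mu)+\boldsymbol u\cdot(\boldsymbol\nu-\boldsymbol\mu)$ for all $\boldsymbol\nu\in M$. So $\boldsymbol\mu$ solves (3), and $\boldsymbol\mu=\boldsymbol\mu(\boldsymbol u)\in M_+$.

ii) First, $w^*$ is strictly convex on all of $\Delta A$. To see this, take $\sigma\ne\sigma'$, let $B$ be the union of their supports, and let $w_B$ be the static value when only actions in $B$ are available. We have $w\ge w_B$, and $w\to w_B$ by dominated convergence as the payoffs outside $B$ decrease to $-\infty$. Hence $w^*=w_B^*$ on $\Delta B$. The marginal of $F$ on $\mathbb R^B$ satisfies Assumption 2. So Theorem 1(c), with one state and action set $B$, gives strict convexity on $[\sigma,\sigma']$.

Now take $\boldsymbol\mu\ne\boldsymbol\nu$ in $M$ and $\boldsymbol\rho=\lambda\boldsymbol\mu+(1-\lambda)\boldsymbol\nu$, with $0<\lambda<1$. At each state visited by $\boldsymbol\rho$, the vector $\boldsymbol\sigma^{\boldsymbol\rho}(x)$ averages $\boldsymbol\sigma^{\boldsymbol\mu}(x)$ and $\boldsymbol\sigma^{\boldsymbol\nu}(x)$ with weights proportional to $\lambda\boldsymbol\mu_X(x)$ and $(1-\lambda)\boldsymbol\nu_X(x)$, a term of weight zero being omitted. The convexity inequality for $\boldsymbol w^*$ is therefore an equality exactly when $\boldsymbol\sigma^{\boldsymbol\mu}$ and $\boldsymbol\sigma^{\boldsymbol\nu}$ agree at all states visited by both. This means that one system of choice probabilities is consistent with both $\boldsymbol\mu$ and $\boldsymbol\nu$. Such a pair exists if and only if some system has two distinct stationary distributions. □
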